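# A Sharp Regularity Threshold for the Uniqueness of Optimal Plant Stems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a model of Bressan, Galtung, Reigstad and Ridder, a stem of variable length and leaf density maximizes its captured sunlight, minus $c$ times an irrigation cost with exponent $0<\alpha<1$. The optimal stem is known to be unique if the light intensity is close to 1 and has a controlled derivative. We determine how much regularity is needed. To every continuous, positive, nondecreasing intensity we attach a scale invariant number of Muckenhoupt type. If it is small, the optimal stem is unique for every $c$, and a sparse population has exactly one competitive equilibrium. If it is large, there are two optimal stems for some $c$. For intensities close to 1, the critical Hölder exponent is $\max\{\alpha,2-2\alpha\}/(2-\alpha)$, and we characterize the concave moduli of continuity that ensure uniqueness. For $\alpha<2/3$ we also find the exact threshold constant in the limit of weak shade.

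## 1. Introduction

Variational models that balance captured sunlight against a ramified transport cost were developed in [4, 5]. Bressan, Galtung, Reigstad and Ridder [3] applied them to a single stem, in light whose intensity $I(y)$ increases with the height $y$. For stems of variable length and leaf density, they proved that the optimal stem is unique if $I$ is absolutely continuous and
$$
I'(y)\le Cy^{-b},\qquad I(0)\ge 1-\delta, \tag{1.1}
$$
with $0<b<1$ and $\delta$ small [3, Theorem 6.1]. Their construction of a competitive equilibrium at low density [3, Theorem 7.2] rests on this theorem. Their example of non-uniqueness [3, Example 3.4] concerns a different model, with stems of fixed length, and a shade that is not weak. Uniqueness was later proved for branched plants in the plane under uniform light [2]. We know of no result that weakens (1.1), or shows that any regularity is necessary.

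This paper determines how far (1.1) can be relaxed. Set
$$
\beta\doteq\frac{\alpha}{2-\alpha},\qquad \gamma_*\doteq\max\{\beta,\,1-\beta\}. \tag{1.2}
$$
Replace the bound on $I'$ by $|I(y)-I(y')|\le K\omega(|y-y'|)$, where $\omega$ is a concave modulus of continuity. We prove that the uniqueness theorem remains true for every $K$, with $\delta$ small depending on $K$, if and only if $\omega$ satisfies the following condition.

| Cost exponent | Condition on $\omega$ |
|---|---|
| $0<\alpha<2/3$ | $\int_0^1\omega(t)\,t^{\beta-2}\,dt<\infty$ |
| $\alpha=2/3$ | $\ln(1/r)\int_0^r\omega(t)\,t^{-3/2}\,dt\to0$ as $r\to0$ |
| $2/3<\alpha<1$ | $\omega(r)/r^\beta\to 0$ as $r\to0$ |

The critical Hölder exponent is therefore $\gamma_*$. It is not monotone in $\alpha$, and has its minimum $1/2$ at $\alpha=2/3$.

A formal computation explains the two regimes. The leaf density vanishes like $(h-y)^\beta$ at the tip $y=h$, so light rougher than $C^\beta$ can destabilize the tip by itself. In addition, the light gradient pulls the crown upward with a force proportional to $\int(h-y)_+^\beta\,dI(y)$. The whole stem responds by turning, which raises $h$ and increases the force. The strength of this feedback is $\int^h(h-y)^{\beta-1}dI(y)$, which accounts for the exponent $1-\beta$.

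In Section 2 we recall the model and define a number $\mathcal M(I,h)$ that measures both effects. Section 3 gives necessary conditions and a priori bounds for light that is merely continuous. In Section 4 we prove that, if $\mathcal M$ is small at all heights, then the optimal stem is unique and a sparse population has exactly one equilibrium. The intensity need not be close to 1, or absolutely continuous. This result contains both theorems of [3] quoted above.

Section 5 shows that $\mathcal M$ is bounded by a universal constant at the tip of every optimal stem. In Section 6 we deduce that *every* light profile violating this bound somewhere has two optimal stems, for some value of the cost coefficient. The table follows. When $\alpha<2/3$, the sufficient and the necessary bounds meet at an explicit constant as the shade becomes weak. The last section lists what remains open.

Some of our tools come from earlier work. The explicit stem for constant light, and the plan of perturbing it by a compactness argument, are from [3]. The form of $\mathcal M$ is that of Muckenhoupt's criterion for Hardy inequalities [9], and our Riccati estimate follows Hille's method [7]. Near the tip, the problem resembles a one-dimensional Alt–Phillips problem [1] with a measure as source term. The change of unknown in Section 3.3 adapts one that is standard in that theory. Karakhanyan and Sanz-Perela [8] used it to obtain a stability inequality at smooth free boundaries, and observed that the resulting weight stops being concave at the exponent $2/3$. For generic uniqueness of Alt–Phillips minimizers, see [6].

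## 2. The optimization problem

Fix $0<\alpha<1$ and $0<\theta_0<\pi/2$, where $\theta_0$ is the inclination of a line perpendicular to the light rays. Put $s_0=\sin\theta_0$. Unless stated otherwise, $C$ denotes positive constants depending only on $\alpha,\theta_0$, and $f\asymp g$ means $g/C\le f\le Cg$. Note that $\alpha(1+\beta)=2\beta$, and that $\beta<1/2$ exactly when $\alpha<2/3$.

A *light profile* is a continuous nondecreasing map $I:[0,\infty)\to(0,1]$. We parameterize stems by height. A *stem* is a pair $(\theta,z)$, where the measurable function $\theta(y)\in[\theta_0,\pi/2]$ is the inclination and
$$z(y)=\int_y^\infty v(y')\,dy'$$
is the mass of leaves above $y$. We require $v\ge0$ and $v,z^\alpha\in\mathbf L^1$. The *height* of the stem is $h=\sup\{y:z(y)>0\}$. Values of $\theta$ above $h$ are disregarded. Define
$$
\xi=\frac{\cos(\theta-\theta_0)}{\sin\theta}\in\Big[s_0,\frac1{s_0}\Big],\qquad \lambda=\frac v\xi,\qquad g=\xi\,(1-e^{-\lambda}).
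$$

**(OP)** *Given a light profile $I$ and $c>0$, find a stem that maximizes*
$$
J=\int_0^\infty\Big(I\,g-\frac{c\,z^\alpha}{\sin\theta}\Big)dy. \tag{2.1}
$$

This is problem (OP2) of [3], where the leaf density per unit length is $u=v\sin\theta$. The only result of [3] that we use without proof is Theorem 5.1 there: *for every $c>0$ and every nondecreasing $I$ with values in $[0,1]$, an optimal stem exists.*

**Definition 2.1.** Let $I_0$ be a light profile, $c>0$ and $\rho\ge0$. A stem $(\theta,z)$ is an *equilibrium* if it solves (OP) for $I=I_0\exp\{-\rho\,c^{1/\alpha}z\}$.

Here $I_0$ is the light left by external vegetation, and $\rho$ is a dimensionless density. For $\rho=0$, equilibria are simply optimal stems. For $I_0\equiv1$, they are the competitive equilibria of [3] with stem density $\rho\,c^{1/\alpha}\cos\theta_0$.

The dilation $y=L\tilde y$, $z=L\tilde z$ replaces $c$ by $cL^\alpha$. An optimal stem of height $h$ remains optimal if $I$ is replaced by $\min\{I,I(h)\}$, and also if $I$ and $c$ are then divided by $I(h)$. Hence every optimal stem can be *normalized*, so that
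$$c=1,\qquad I(y)=1\quad\text{for }y\ge h.$$
Applied to an equilibrium, these operations do not increase $\rho$.

For a profile $I$ and a height $h>0$, let $m(t)=1-I(h-t)/I(h)$ and
$$
N(r)=\int_0^rt^{\beta-1}\,dm(t)=r^{\beta-1}m(r)+(1-\beta)\int_0^r m(t)\,t^{\beta-2}\,dt. \tag{2.2}
$$

**Definition 2.2.** The *roughness* of $I$ at the height $h$ is
$$
\mathcal M(I,h)\doteq h^\beta\sup_{0<r\le h/2}\ N(r)\int_r^ht^{-2\beta}\,dt .
$$

We shall also use
$$
\mathcal N(I,h)\doteq h^{1-\beta}N(h/2),\qquad \mathcal E(I,h)\doteq\sup_{0<r\le h/2}(h/r)^\beta\, m(r).
$$
All three quantities are unchanged by normalization.

**Lemma 2.3.**

(i) *One has $\mathcal E+\mathcal N\le C\mathcal M$. If $\alpha>2/3$, then $\mathcal M\le C\mathcal E$. If $\alpha<2/3$, then $\mathcal M\le C\mathcal N$ and*
$$\mathcal E^{\,1-\beta}\le\mathcal N^{\beta}\,(1-I(0))^{1-2\beta}.$$

(ii) *If $\gamma>\gamma_*$ and $m(t)\le K(t/h)^\gamma$ for $t\le h/2$, then $\mathcal M\le C_\gamma K$.*

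(iii) *For two profiles, $\mathcal M(I_1,h)\le\mathcal M(I_1I_2,h)\le\mathcal M(I_1,h)+\mathcal M(I_2,h)$. The same holds for $\mathcal N$ and $\mathcal E$.*

**Proof.** The displayed inequality follows from $m(r)\le\min\{1-I(0),\ \mathcal N\cdot(r/h)^{1-\beta}\}$. The rest of (i), and (ii), follow from (2.2) by integrating powers of $t$. For (iii), the function $m$ of the product lies between $m_1$ and $m_1+m_2$, and the last expression in (2.2) is linear and monotone in $m$. ∎

## 3. Properties of optimal stems

### 3.1. Necessary conditions

Set
$$\psi(\lambda)=1-(1+\lambda)e^{-\lambda},\qquad E(I,q)=I\,\psi\big(\ln_+(I/q)\big).$$
The function $E$ is $C^1$ for $I,q>0$, with $E_I=(1-q/I)_+$ and $E_q=-\ln_+(I/q)$.

**Lemma 3.1.** *Let $(\theta,z)$ solve (OP) with $c=1$. Then $0<h<\infty$. Define*
$$
q(y)=\int_0^y\frac{\alpha z^{\alpha-1}}{\sin\theta}\,dy',\qquad p(y)=\int_y^hg\,dI .
$$
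*Then $q(h)=I(h)$ and, after a change of $\theta,v$ on a null set, one has on $(0,h)$*
$$
\lambda=\ln_+(I/q),\qquad z^\alpha\cos\theta=E\cos\theta_0,\qquad z^\alpha\sin\theta=E s_0+p. \tag{3.1}
$$

**Proof. 1.** A short stem with $v=1$ has positive payoff, so $h>0$. Change $v$ to $\tilde v$ on a compact subset of $(0,h)$. By concavity of $z^\alpha$, the cost increases by at most $\int q'(\tilde z-z)=\int q(\tilde v-v)$. Hence $v$ maximizes $Ig-qv$ almost everywhere, which is the first identity in (3.1).

For every $y<h$, the set $\{v>0\}\cap(y,h)$ has positive measure, and $q<I$ on it. Since $q'\ge\alpha z(0)^{\alpha-1}$, we get $h<\infty$ and $q(h)\le I(h)$.

**2.** Suppose $q(h)<I(h)$, so that $\lambda$ has a positive limit at $h$. Stretch the part of the stem above $h-\varepsilon$ by a factor 2, keeping its mass. The sunlight increases by at least $I(0)\int_{h-\varepsilon}^h\xi(1-e^{-\lambda/2})^2dy$, which is of order $\varepsilon$. The cost increases by $O(\varepsilon^{1+\alpha})$. This contradicts optimality.

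**3.** With $z$ fixed, $\theta(y)$ must maximize the integrand in (2.1) almost everywhere. The $\theta$-derivative of the integrand at $\theta(y)$ is
$$(z^\alpha\cos\theta-E\cos\theta_0)/\sin^2\theta. \tag{3.2}$$
Taking the endpoints into account, we find
$$\cos\theta=\cos\theta_0\cdot\min\{1,E/z^\alpha\}. \tag{3.3}$$
This angle is also the unique maximizer in
$$
\mathcal H(I,z,q)=\max_{\theta_0\le\theta\le\pi/2}\Big\{\xi(\theta)E(I,q)-\frac{z^\alpha}{\sin\theta}\Big\}.
$$
Thus $\mathcal H$ is $C^1$, and along the stem $\mathcal H_q=z'$, $\mathcal H_z=-q'$, $\mathcal H_I=g$. The chain rule for continuous functions of bounded variation gives $d\mathcal H=g\,dI$. Since $\mathcal H\to0$ at the tip, $\mathcal H=-p\le0$.

Testing with $\theta=\theta_0$ yields $E\le z^\alpha$. So (3.3) is the second identity in (3.1), and $\mathcal H=-p$ becomes the third. ∎

### 3.2. A priori bounds

We write $t=h-y$ for the depth below the tip, use a dot for $d/dt$, and set $w=p/z^\alpha$.

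**Lemma 3.2.** *There is $H=H(\alpha,\theta_0)$ such that every optimal stem with $c=1$ satisfies*
$$
z\le C,\qquad h\le H,\qquad q(y)\ge y/H,\qquad v(y)\le s_0^{-1}\ln(H/y). \tag{3.4}
$$
*If the stem is normalized, then $h\asymp1$ and, for $0<t\le h$,*
$$
z\asymp t^{1+\beta},\qquad m(t)\le Ct^\beta,\qquad w\le C\,m(t)\,t^{-\beta}. \tag{3.5}
$$
*In this case one also has $\lambda\le2z^{\alpha/2}$ for $t\le1/C$.*

**Proof. 1.** By (3.1), $z^\alpha\le E+p\le1+1/s_0$. Hence $q'\ge1/H$ for a suitable $H$. Together with $q\le1$, this gives (3.4).

**2.** Let the stem be normalized. For $0<\bar y<h$, the competitors $z+\varepsilon\min\{z,z(\bar y)\}$, with the same $\theta$, are admissible when $|\varepsilon|<1$. The second derivative of $J$ at $\varepsilon=0$ is nonpositive, and therefore
$$
\alpha(1-\alpha)\int_{\bar y}^hz^\alpha\,dy\le\int_{\bar y}^hq\lambda v\,dy .
$$
Moreover,
$$q\lambda^2/2\le q(e^\lambda-1-\lambda)=E\le z^\alpha. \tag{3.6}$$
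So $q\lambda\le\sqrt2\,z^{\alpha/2}$, and the last integral is at most $Cz(\bar y)^{1+\alpha/2}$.

The positive function $\Psi(t)=\int_{h-t}^hz^\alpha\,dy$ thus satisfies $C\dot\Psi\ge\Psi^{2\alpha/(2+\alpha)}$. Integration gives $C\Psi\ge t^{1+2\beta}$. Since $\Psi\le tz^\alpha$, we obtain $Cz\ge t^{1+\beta}$.

**3.** It follows that $q'\le Ct^{\beta-1}$ and $1-q\le Ct^\beta$. As $q(0)=0$, this forces $h\ge1/C$. For $t\le1/C$ we have $q\ge1/2$, so $\lambda\le2z^{\alpha/2}$ by (3.6). Integrating $\dot z\le Cz^{\alpha/2}$ gives $z\le Ct^{1+\beta}$, and then $g\le Ct^\beta$. Both bounds extend to all $t\le h$, because $z$ and $g$ are bounded. Hence $p\le Ct^\beta m(t)$, which is the bound on $w$.

**4.** By the two-sided bound on $z$, there is $L=L(\alpha,\theta_0)>1$ such that $z(h-Lt)>z(h-t)$ whenever $Lt\le h$. So $v(y')>0$ at some $y'\in(h-Lt,h-t)$, and
$$I(h-t)\ge I(y')>q(y')\ge1-Ct^\beta.$$
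When $Lt>h$, the bound on $m$ is trivial. ∎

Undoing the normalization, every optimal stem satisfies
$$c\,h^\alpha\asymp I(h). \tag{3.7}$$

**Lemma 3.3.** *Let $c_n\to c>0$, and let the profiles $I_n$ converge uniformly to a profile $I$. Let $(\theta_n,z_n)$ be optimal for $(I_n,c_n)$. Then there is an optimal stem $(\theta,z)$ for $(I,c)$ such that, along a subsequence, $z_n\to z$ uniformly and $h_n\to h$.*

**Proof.** By dilation we may take $c_n=c=1$. Lemma 3.2 gives a subsequence along which $h_n\to h>0$, $z_n\to z$ uniformly, and $q_n$ converges locally uniformly on $[0,h)$. By (3.5), $z>0$ exactly on $[0,h)$. By (3.1), $\theta_n$ and $v_n$ converge pointwise on $(0,h)$. Dominated convergence shows that the limit is a stem and that the payoffs converge. The payoff of each fixed competitor converges too, so the limit is optimal. ∎

### 3.3. Coordinates near the tip

Define $\Lambda(\tau)$ and $Z(\tau)$ by
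$$
\tau=\frac{s_0}{\alpha}\int_0^{\Lambda}\psi(\lambda)^{\frac1\alpha-1}e^{-\lambda}\,d\lambda,\qquad Z^\alpha=\psi(\Lambda). \tag{3.8}
$$
Here $0\le\tau<h_0$, where $h_0$ is the value of $\tau$ for $\Lambda=\infty$. When $I\equiv1$ and $c=1$, Lemma 3.1 shows that the optimal stem is
$$\theta=\theta_0,\qquad z=Z(h_0-y),\qquad q=e^{-\Lambda(h_0-y)}.$$
We call it the *reference stem*.

The integral in (3.8) is $\Lambda^{1/\beta}$ times a smooth positive function. Hence $\Lambda$ is a smooth function of $\tau^\beta$, and
$$
Z'=\frac{\Lambda}{s_0}=g_0\tau^\beta\big(1+O(\tau^\beta)\big),\qquad Z''=\beta g_0\tau^{\beta-1}\big(1+O(\tau^\beta)\big), \tag{3.9}
$$
with $g_0=s_0^{-1-\beta}\big((2-\alpha)2^{1/\alpha-1}\big)^\beta$.

For any optimal stem with $c=1$, put $\tau=Z^{-1}(z)$ wherever $z<1$. By (3.1),
$$
\cos\theta=k\cos\theta_0,\qquad I\psi(\lambda)=k\,\psi(\Lambda(\tau)),\qquad k\doteq\sqrt{1-w^2\cos^2\theta_0}-ws_0 .
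$$
The function $\sqrt\psi$ is smooth on $[0,\infty)$, with positive derivative. Therefore $\lambda/\Lambda$ is a smooth function of $(\tau^\beta,w,I)$ near $[0,h_0^\beta)\times\{(0,1)\}$, equal to 1 on that set. We can thus write
$$
\dot\tau=s_0\xi\,\frac\lambda\Lambda=a(\tau^\beta,w,I),\qquad g=\tau^\beta\, b(\tau^\beta,w,I), \tag{3.10}
$$
where $a,b$ are smooth, $a(\cdot,0,1)\equiv1$, and $b=g_0a$ at $\tau=0$.

At $(w,I)=(0,1)$, differentiation gives
$$\xi_w/\xi=-\cos^2\theta_0/s_0,\qquad \lambda_w/\Lambda=-s_0\psi(\Lambda)e^\Lambda/\Lambda^2.$$
In particular, $a_w$ and $b_w$ are negative near $(0,0,1)$, and
$$
\kappa(\tau)\doteq-\frac{a_w(\tau^\beta,0,1)}{Z^\alpha}=\frac{\cos^2\theta_0}{s_0\,\psi(\Lambda)}+\frac{s_0\,e^\Lambda}{\Lambda^2}. \tag{3.11}
$$
By (3.8), $\kappa$ is integrable near $h_0$, and $\kappa\asymp\tau^{-2\beta}$ near 0. For $\alpha<2/3$, an integration by parts yields
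$$
\bar\kappa\doteq\int_0^{h_0}\kappa\,d\tau=\frac{\alpha\cos^2\theta_0+(1-\alpha)s_0^2}{\alpha^2}\int_0^\infty\psi^{\frac1\alpha-2}e^{-\lambda}\,d\lambda<\infty .
$$
In this case we define
$$K_*\doteq\frac{h_0^{1-\beta}}{\beta\,g_0\,\bar\kappa}. \tag{3.12}$$
For example, $K_*=\frac12(3/2)^{2/3}\sin^2\theta_0$ when $\alpha=1/2$.

**Lemma 3.4.** *Consider optimal stems for profiles $I_n$, with $c=1$. Assume that $I_n\to1$ pointwise on $(0,\infty)$, that $\inf h_n>0$, and that $\mathcal E(I_n,h_n)\to0$. Then $h_n\to h_0$, and $(z_n,q_n)$ converges to the reference solution locally uniformly on $[0,h_0)$. For each $\eta>0$,*
$$w_n\to0,\qquad\theta_n\to\theta_0,\qquad\dot\tau_n\to1\qquad\text{uniformly on }[\eta,h_n).$$

**Proof.** Since $I_n(h_n)\to1$, the bounds for normalized stems hold with uniform constants. They give $q_n(y)\le Cy$, and $w_n\to0$ uniformly on $[\eta,h_n)$. On these intervals, therefore, $\theta_n\to\theta_0$ and $E/z_n^\alpha\to1$.

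The inverse function of $q_n$ is $y_n(q)=\alpha^{-1}\int_0^qz_n^{1-\alpha}\sin\theta_n\,dq'$. Its integrand is bounded and converges pointwise to $s_0E(1,q')^{1/\alpha-1}$. This proves the convergence of $h_n$ and $q_n$, and then that of the equicontinuous functions $z_n$. The last limit follows from (3.10). ∎

## 4. Uniqueness of optimal stems and of equilibria

**Theorem 4.1.** *There is $\varepsilon_0=\varepsilon_0(\alpha,\theta_0)>0$ with the following property. Given a light profile $I_0$, $c>0$ and $\rho\ge0$, exactly one equilibrium exists in each of these cases.*

(i) *$\rho\le\varepsilon_0$, and $\mathcal M(I_0,h)\le\varepsilon_0$ for all $h\le Hc^{-1/\alpha}$.*

(ii) *$\alpha<2/3$, and $\mathcal N(I_0,h)\le K<K_*$ for all $h\le Hc^{-1/\alpha}$. Moreover $\rho\le\delta$ and $I_0(0)\ge1-\delta$, where $\delta=\delta(K,\alpha,\theta_0)>0$.*

*In particular, taking $\rho=0$, the optimal stem is unique.*

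Under (1.1) one has $m(t)\le C'\min\{\delta,t/h\}$ for $t\le h/2$ at the relevant heights, with $C'$ independent of $\delta$. Lemma 2.3(ii), with $\gamma_*<\gamma<1$, shows that $\mathcal M\to0$ as $\delta\to0$. So case (i) contains [3, Theorem 6.1]. With $I_0\equiv1$ it gives [3, Theorem 7.2].

**Proof.** We compare two equilibria at one height, first starting from the ground and then from the tips. The two comparisons will be incompatible.

**1.** By dilation, take $c=1$. Let $\mathcal Z$ be the set of absolutely continuous functions that vanish on $[H,\infty)$ and satisfy $0\le-z'\le s_0^{-1}\ln(H/y)$ on $(0,H)$. By (3.4), it contains the function $z$ of every optimal stem. Lemma 2.3(ii), with $\gamma=1$, gives
$$\mathcal M(e^{-\rho z},h)\le C\rho\qquad\text{for }z\in\mathcal Z,\ h\le H. \tag{4.1}$$

Suppose that uniqueness fails along a sequence of problems in which $\varepsilon_0$, respectively $\delta$, equals $\varepsilon_n\to0$. We omit the index $n$, and write $o(1)$ for quantities that tend to zero uniformly as $n\to\infty$. Take two distinct equilibria, with heights $h_1\le h_2$. Normalize the problem with respect to the second one. Both remain equilibria.

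In both cases of the theorem, Lemma 2.3(i) shows that $\epsilon\doteq\sup_{h\le h_2}\mathcal E(I_0,h)\to0$. Iterating $I_0(h/2)\ge(1-\epsilon)I_0(h)$, we obtain
$$I_0(y)\ge(1-\epsilon)(y/h_2)^{2\epsilon},\qquad 0<y\le h_2. \tag{4.2}$$
By (3.7) and (4.2), $h_1\asymp h_2\asymp1$. In view of (4.1) and Lemma 2.3(iii), Lemma 3.4 applies to both stems.

Fix a small $r_0>0$, independent of $n$, and put $y_1=h_0-r_0$. Write
$$X=\tau_2-\tau_1,\qquad P=p_2-p_1,$$
both stems being evaluated at the same height.

**2.** We claim that $X(y_1)\ne0$ for large $n$, and that
$$
\frac{P(y_1)}{X(y_1)}\ \longrightarrow\ \Big(\int_{r_0}^{h_0}\kappa\,d\tau\Big)^{-1}>0. \tag{4.3}
$$
In this step only, constants may depend on $r_0$. Both stems solve
$$
z'=f_1\doteq-\xi(\theta)\ln_+\frac Iq,\qquad q'=f_2\doteq\frac{\alpha z^{\alpha-1}}{\sin\theta},\qquad q(0)=0,
$$
where $I=I_0(y)e^{-\rho z}$ and $\cos\theta=z^{-\alpha}E(I,q)\cos\theta_0$.

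For $0<y\le y_1$, consider the segment joining $(z_1,q_1)$ to $(z_2,q_2)$. On it, for large $n$, we have $z\asymp1$, $q\asymp y$ and $E/z^\alpha\le1+o(1)$. We also have $q<I$, by (4.2) near the ground and by Lemma 3.4 elsewhere. Consequently
$$
|\partial_zf_1|+|\partial_qf_2|\le C(1+|\ln y|),\qquad|\partial_qf_1|\le C/y,\qquad|\partial_zf_2|\le C.
$$
Let $\Delta z,\Delta q$ be the differences of the two solutions. Gronwall's lemma for the second equation gives $|\Delta q(y)|\le Cy\max_{[0,y]}|\Delta z|$. Applied to the first equation, it then gives
$$|\Delta z(y)|+|\Delta q(y)|/y\le C|\Delta z(0)|.$$

If $\Delta z(0)=0$, the stems agree up to $y_1$. They then agree up to the tip, since the system written with (3.3) is locally Lipschitz for $z,q>0$. Hence $\Delta z(0)\ne0$.

The functions $(\Delta z,\Delta q)/\Delta z(0)$ are equicontinuous. Every limit $(\hat z,\hat q)$ solves the system linearized at the reference stem, with $\hat z(0)=1$ and $|\hat q|\le Cy$. Since $p=-\mathcal H$, the corresponding limits of $X/\Delta z(0)$ and $P/\Delta z(0)$ are
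$$\hat X=\hat z/Z',\qquad\hat P=q'\hat z+v\hat q,$$
with coefficients evaluated on the reference stem. As $y\to0$, we get $\hat X\to0$ and $\hat P\to\alpha/s_0$.

For constant light, $p$ is a first integral. Thus $\hat P\equiv\alpha/s_0$. Linearizing (3.10) gives $d\hat X/dy=\kappa(h_0-y)\hat P$, and (4.3) follows.

**3.** We now work above $y_1$. Let $t=h_2-y\le r_1\doteq h_2-y_1$, and let $m,N$ be the functions associated with $(I_0,h_2)$. Below its tip, each stem solves
$$\dot\tau=A,\qquad dp=B\,dm+\rho\,\Gamma\,dt.$$
Here $A=a$, $B=ge^{-\rho z}$ and $\Gamma=gIv$ are regarded as functions of $(t,\tau,p)$ through (3.10), with $z=Z(\tau)$, $w=p/z^\alpha$ and $I=I_0e^{-\rho z}$.

By Lemma 3.4, $\tau_i=(1+o(1))(h_i-y)$, and both stems lie in a region of the form
$$0<\tau\le2r_0,\qquad0\le p\le o(1)\,\tau^{2\beta}. \tag{4.4}$$
Differentiate (3.10), using $a_w,b_w<0$ and $-Cw/\tau\le\partial_\tau w\le0$. For small $r_0$ and large $n$, we obtain in this region
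$$
\begin{aligned}
-C\tau^{-2\beta}&\le A_p\le0,&\qquad -C\tau^{\beta-1}&\le A_\tau\le C\tau^{\beta-1}+o(1)/\tau,\\
-C\tau^{-\beta}&\le B_p\le0,& 0&\le B_\tau\le(1+Cr_0^\beta)\,\beta g_0\tau^{\beta-1},\\
-C&\le\Gamma_p\le0,& 0&\le\Gamma_\tau\le C\tau^{2\beta-1}.
\end{aligned} \tag{4.5}
$$

Suppose $h_1=h_2$. The numbers $x_1=\sup|X|/t$ and $x_2=\sup|P|/t^{2\beta}$ are then finite. By (4.5),
$$
x_1\le(Cr_0^\beta+o(1))\,x_1+Cx_2,\qquad x_2\le C(x_1+x_2)\sup_t\Big(\frac{m(t)}{t^\beta}+\rho\Big)=o(1)(x_1+x_2).
$$
So $x_1=x_2=0$, contrary to step 2. Therefore $d\doteq h_2-h_1>0$ for large $n$.

**4.** At $t=d$ we have $X=\tau_2>0$ and $P=p_2\ge0$. As long as $X>0$, the broken line from $(\tau_1,p_1)$ through $(\tau_2,p_1)$ to $(\tau_2,p_2)$ stays in the region (4.4). The mean value of $\beta\tau^{\beta-1}$ on $[\tau_1,\tau_2]$ is
$$(1+o(1))\,\frac{t^\beta-(t-d)^\beta}{d}\le Ct^{\beta-1}.$$
Integrating (4.5) along the broken line, we get
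$$\dot X=e_1X-e_2P,\qquad dP=X\,d\nu-P\,d\tilde\nu .$$
Here $e_1\ge-Ct^{\beta-1}$ and $0\le e_2\le Ct^{-2\beta}$. The measures $\nu,\tilde\nu$ are nonnegative and have no atoms, and
$$d\nu\le(1+Cr_0^\beta)\,g_0\,\frac{t^\beta-(t-d)^\beta}{d}\,dm+C\rho\,t^{2\beta-1}dt.$$

It follows that $P\ge0$. The ratio $W=P/X$ satisfies $dW\le d\nu+(e_2W^2-e_1W)\,dt$. Estimating $W(d)=p_2(d)/\tau_2(d)$ by (3.10), we conclude that
$$
W(t)\le F(t)+C\int_d^t\big(s^{\beta-1}W+s^{-2\beta}W^2\big)ds, \tag{4.6}
$$
where
$$
F(t)=(1+Cr_0^\beta)\,g_0\int_0^t\frac{s^\beta-(s-d)_+^\beta}{d}\,dm(s)+C\rho\,t^{2\beta}. \tag{4.7}
$$
Since $\dot X/X=e_1-e_2W$, the function $X$ cannot vanish while $W$ stays bounded.

**5.** Consider case (i). The kernel in (4.7) is at most $s^{\beta-1}$, so
$$F(t)\le\bar F(t)\doteq C\big(N(t)+\varepsilon_nt^\beta\big).$$
Put $R(t)=\int_t^{h_2}s^{-2\beta}ds$. The hypothesis gives $R\bar F\le C\varepsilon_n$ on $(0,r_1]$. By Fubini's theorem,
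$$
\int_0^ts^{-2\beta}\bar F^2\,ds\le2\int_0^tR\,\bar F\,d\bar F\le C\varepsilon_n\bar F(t).
$$
As long as $W\le2\bar F$, inequality (4.6) therefore improves this bound to $W\le(1+Cr_0^\beta+C\varepsilon_n)\bar F<2\bar F$. By continuity, the bound holds up to $t=r_1$. Thus $W(r_1)\to0$, contradicting (4.3).

**6.** Consider case (ii). The kernel in (4.7) is the mean value, over $h\in[h_1,h_2]$, of $\beta(h-y)^{\beta-1}\mathbf 1_{\{y<h\}}$, where $y=h_2-s$. Hence
$$
F\le(1+Cr_0^\beta)\,\beta g_0Kh_0^{\beta-1}+o(1)=(1+Cr_0^\beta)\frac{K}{K_*\bar\kappa}+o(1).
$$
As long as $W\le1/\bar\kappa$, the integral term in (4.6) is at most $C(r_0^\beta+r_0^{1-2\beta})$. If $r_0$ is small, depending on $K$, we conclude that $W<1/\bar\kappa$ up to $t=r_1$. But the limit in (4.3) is greater than $1/\bar\kappa$. This proves uniqueness in both cases.

**7.** It remains to prove existence. Decrease $\varepsilon_0$, or $\delta$, if necessary. By (4.1) and Lemma 2.3, the uniqueness result just proved, with density zero, applies to $I_0e^{-\rho z}$ for every $z\in\mathcal Z$. In case (ii) we use it with a constant between $K$ and $K_*$.

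Send $z$ to the mass function of the optimal stem for this profile. By Lemma 3.3 this map is continuous, and it takes the compact convex set $\mathcal Z\subset C^0([0,H])$ into itself. Schauder's theorem provides a fixed point, which is an equilibrium. ∎

## 5. The light near the tip of an optimal stem

We now show that an optimal stem cannot end at a height where the light is too rough.

**Theorem 5.1.** *There is $C_0=C_0(\alpha,\theta_0)$ such that, for every light profile $I$ and every $c>0$, the height $h$ of each optimal stem satisfies*
$$\mathcal M(I,h)\le C_0. \tag{5.1}$$
*If $\alpha<2/3$ and $K>K_*$, there is $\delta=\delta(K,\alpha,\theta_0)>0$ such that $I(0)\ge1-\delta$ implies $\mathcal N(I,h)\le K$.*

**Proof. 1.** Normalize the stem. For $\alpha>2/3$, the bound (5.1) follows from (3.5) and Lemma 2.3(i). From now on, assume $\beta\le1/2$.

We first rewrite the payoff of an arbitrary stem in the unknown $\tau=Z^{-1}(z)$. Set $\chi(x)=e^{-x}-1+x$ and $\mu=\lambda/\Lambda=\dot\tau/(s_0\xi)$. With $I=1-m$, direct substitution gives
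$$Ig-\frac{z^\alpha}{\sin\theta}=e^{-\Lambda}\dot z-m\dot z-\Phi,\qquad\Phi=D-mU, \tag{5.2}$$
where
$$
D=\psi(\Lambda)\,\frac{1-\cos(\theta-\theta_0)}{\sin\theta}+\xi e^{-\Lambda}\chi\big((\mu-1)\Lambda\big),\qquad U=\xi\,\chi(\mu\Lambda).
$$
The term $e^{-\Lambda}\dot z$ is an exact derivative. We regard $D,U$ as functions of $(\tau,\dot\tau,\theta)$. They have the form
$$D=\tau^{2\beta}\big[(\theta-\theta_0)^2d_1+(\mu-1)^2d_2\big],\qquad U=\tau^{2\beta}d_3,$$
where the $d_j$ are smooth functions of $(\tau^\beta,\mu,\theta)$ and $d_1,d_2>0$. For small $\tau$ and bounded $\mu$, it follows that
$$
\begin{gathered}
D_{\tau\tau}=\big[2\beta(2\beta-1)+O(\tau^\beta)\big]\frac D{\tau^2},\qquad|U_{\tau\tau}|\le C\tau^{2\beta-2},\\
|\Phi_{\tau\dot\tau}|\le C\tau^{2\beta-1}\big(|\mu-1|+m\big),\qquad\tau|\Phi_\tau|+|\Phi_{\dot\tau}|+|\Phi_{\dot\tau\dot\tau}|\le C\tau^{2\beta}.
\end{gathered} \tag{5.3}
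$$
In particular, $D_{\tau\tau}\le0$ if $\beta<1/2$, and $D_{\tau\tau}\le C\tau^{-1/2}$ if $\beta=1/2$.

For the optimal stem and $t\le1/C$, Lemma 3.2 gives $\tau\asymp t$ and $0\le\mu\le C$. By Section 3.3 and (3.5), it then follows that
$$|\mu-1|\le C(w+m)\le Cm\,t^{-\beta}. \tag{5.4}$$

**2.** Fix a small $\bar\tau>0$, depending only on $\alpha,\theta_0$, and choose $T$ with $\tau(T)=\bar\tau$. Let $\varphi$ be continuous, piecewise smooth and nonincreasing, equal to 1 near zero and to 0 on $[\bar\tau,\infty)$.

For small $\sigma\ge0$ we build a stem of height $h+\sigma$. On $0\le t\le T$, keep $\theta$ and replace $\tau$ by
$$\tau_\sigma=\tau+\sigma\varphi(\tau).$$
On $-\sigma\le t\le0$, put $\theta=\theta_0$ and $\tau_\sigma=t+\sigma$. The rest of the stem is unchanged. On the added piece, $m=D=0$. Hence (5.2) and an integration by parts give
$$
J(\sigma)=\text{const}+\int_0^TZ(\tau_\sigma)\,dm-\int_0^T\Phi(t,\tau_\sigma,\dot\tau_\sigma,\theta)\,dt. \tag{5.5}
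$$
This function is $C^1$ for $\sigma\ge0$ and $C^2$ for $\sigma>0$.

We claim that $J'(0)=0$. Replace $\varphi$ by $\varphi_j=\varphi\cdot\min\{1,j\tau\}$. No piece needs to be added, and both signs of $\sigma$ are admissible. So the first variation of (5.5) vanishes for $\varphi_j$. By (5.3), it differs from the first variation for $\varphi$ by $O(j^{-\beta})$, which proves the claim.

Since $J(\sigma)\le J(0)$, there is a sequence $\sigma_j\downarrow0$ with $J''(\sigma_j)\le0$.

**3.** Writing $\varphi=\varphi(\tau(t))$ and $\dot\varphi=\varphi'\dot\tau$, we have
$$
J''(\sigma)=\int_0^TZ''(\tau_\sigma)\varphi^2\,dm-\int_0^T\big(\Phi_{\tau\tau}\varphi^2+2\Phi_{\tau\dot\tau}\varphi\dot\varphi+\Phi_{\dot\tau\dot\tau}\dot\varphi^2\big)dt. \tag{5.6}
$$
For small $\sigma$ one has $\tau_\sigma\asymp t+\sigma$. Since $\varphi$ is nonincreasing in $t$, Fubini's theorem gives
$$
\int_0^Tm\,|U_{\tau\tau}|\,\varphi^2dt\le C\bar\tau^\beta\int_0^Tm\,(t+\sigma)^{\beta-2}\varphi^2dt\le C\bar\tau^\beta\int_0^T(t+\sigma)^{\beta-1}\varphi^2\,dm. \tag{5.7}
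$$
By (3.9), this term is absorbed by the first integral in (5.6) when $\bar\tau$ is small. Let $\sigma=\sigma_j\to0$. Using (5.3), (5.4) and Fatou's lemma, we obtain
$$
\int_0^Tt^{\beta-1}\varphi^2\,dm\le C\int_0^T\big(t^{2\beta}\varphi'^2+t^{\beta-1}m\,|\varphi'|+t^{-1/2}\varphi^2\big)dt. \tag{5.8}
$$

One fixed choice of $\varphi$ bounds $N(r)$ for a fixed $r>0$. Since $m\le1$, it follows that $N(h/2)\le C$. This proves (5.1) for $\beta<1/2$.

For $\beta=1/2$ and small $r$, set $\ell=\ln(\bar\tau/\tau(r))\asymp\ln(1/r)$ and choose
$$\varphi(\tau)=\min\{1,\ \ell^{-1}\ln_+(\bar\tau/\tau)\}.$$
The three terms on the right of (5.8) are at most $C/\ell$, $CN(h/2)/\ell$ and $C/\ell^2$, respectively. For the second one we used (2.2). Thus $N(r)\ln(1/r)\le C$, which proves (5.1).

**4.** To prove the last assertion, let $\beta<1/2$ and consider normalized optimal stems with $I_n(0)\to1$. By (5.1) and Lemma 2.3(i), $\mathcal E(I_n,h_n)\to0$. So Lemma 3.4 applies.

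Now let $\varphi$ be smooth and nonincreasing on $[0,h_0]$, equal to 1 near 0 and to 0 near $h_0$. Repeat step 2 with this function, and also replace $\theta$ by $\theta+\sigma\vartheta(\tau)$, where
$$\vartheta=-\frac{\varphi'\cos\theta_0}{\kappa\,\psi(\Lambda)}\ge0.$$
For large $n$ and small $\sigma$ this is admissible. The first variation in $\theta$ vanishes by (3.1)–(3.2). Hence we still have $J''(\sigma_j)\le0$ for some $\sigma_j\downarrow0$.

Take $r$ small, so that $\varphi=1$ on $[0,2r]$. Use $D_{\tau\tau}\le0$, (3.9), and the estimate (5.7) on $[0,r]$. For large $n$ and $\sigma\le r$, this interval contributes to $J''(\sigma)$ at least
$$(1-Cr^\beta)\,\beta g_0\int_0^r(t+\sigma)^{\beta-1}dm_n .$$

On the remaining interval, let first $\sigma\to0$ and then $n\to\infty$. The mass of $dm_n$ tends to zero, and $D$ vanishes to second order at $\mu=1$, $\theta=\theta_0$. So the contribution of this interval tends to $-Q$, where
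$$
Q=\frac1{s_0}\int_0^{h_0}\Big[\psi(\Lambda)\vartheta^2+e^{-\Lambda}\Lambda^2(\varphi'+\vartheta\cot\theta_0)^2\Big]d\tau=\int_0^{h_0}\frac{\varphi'^2}{\kappa}\,d\tau .
$$
The last equality follows from (3.11).

Since $N_n(h_n/2)-N_n(r)\to0$, and $r$ is arbitrarily small, we obtain $\beta g_0\limsup N_n(h_n/2)\le Q$. Finally choose $-\varphi'=\eta\kappa/\int\eta\kappa$, with smooth cutoff functions $\eta\uparrow1$. Then $Q\to1/\bar\kappa$. Therefore $\limsup\mathcal N(I_n,h_n)\le K_*$. ∎

## 6. Multiple optimal stems

The next theorem is the converse of Theorem 4.1.

**Theorem 6.1.** *Let $I_0$ be a light profile, $\bar h>0$ and $\rho\ge0$. Assume one of the following.*

(i) *$\mathcal M(I_0,\bar h)>C_0$.*

(ii) *$\alpha<2/3$ and $\mathcal N(I_0,\bar h)>K>K_*$. Moreover $\rho\le\delta$ and $I_0(0)\ge1-\delta$, where $\delta=\delta(K,\alpha,\theta_0)>0$.*

*Then there is $c>0$ for which either no equilibrium exists, or there are two equilibria with heights $h_1<\bar h<h_2$. If $\rho=0$, the second alternative holds, so (OP) has two solutions.*

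**Proof.** By Lemma 2.3(iii), multiplying $I_0$ by the shade of the population cannot decrease $\mathcal M$ or $\mathcal N$. In case (ii), by (3.4), the light at the ground is still at least $1-C\delta$. Theorem 5.1 thus shows that no equilibrium has height $\bar h$, whatever the value of $c$.

Assume that an equilibrium exists for every $c$, as is the case when $\rho=0$. Let $S_-$ be the set of $c$ admitting an equilibrium with $h\le\bar h$. Let $S_+$ be the set of $c$ admitting one with $h\ge\bar h$. These sets cover $(0,\infty)$, and both are nonempty by (3.7).

They are also closed in $(0,\infty)$. Indeed, if $c_n\to c$, then (3.4) gives a subsequence along which the equilibrium light profiles converge uniformly, and Lemma 3.3 applies. By connectedness, $S_-$ and $S_+$ intersect. ∎

We can now prove the characterization stated in the introduction, for any prescribed value of $c$.

**Theorem 6.2.** *Fix $c>0$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Set*
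$$\Omega(r)=\int_r^1t^{-2\beta}\,dt\cdot\int_0^r\omega(t)\,t^{\beta-2}\,dt.$$
*The following are equivalent.*

(a) *For each $K>0$ there is $\delta>0$ such that (OP) has a unique solution for every light profile satisfying*
$$I(0)\ge1-\delta,\qquad|I(y)-I(y')|\le K\omega(|y-y'|)\quad\text{for all }y,y'. \tag{6.1}$$

(b) *$\Omega(r)\to0$ as $r\to0$.*

*If (b) fails, the counterexamples to (a) can be taken $C^\infty$. If $\limsup_{r\to0}\Omega(r)=\infty$, they exist for every $K>0$ and every $\delta>0$.*

**Proof.** Here constants may also depend on $c$, and we take $\delta\le1/2$.

**1.** Assume (b), and let $I$ satisfy (6.1). Concavity gives $r^{\beta-1}\omega(r)\le\int_0^r\omega(t)t^{\beta-2}dt$. Let $h\le Hc^{-1/\alpha}$ and $0<r_0<1/2$. Treating $r\le r_0$ and $r>r_0$ separately in (2.2), we find
$$\mathcal M(I,h)\le CK\sup_{r\le r_0}\Omega(r)+C\delta\,r_0^{\beta-1}\int_{r_0}^1t^{-2\beta}dt.$$
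Choose first $r_0$ and then $\delta$ small. Theorem 4.1(i) gives uniqueness.

**2.** Assume that (b) fails. Choose $K_1$ such that $(1-\beta)K_1\Omega(r)>C_0$ for arbitrarily small values of $r$. For such an $r$, define
$$I(y)=1-K_1\,\omega\big(\min\{(1-y)_+,\,r\}\big).$$
When $r$ is small, this profile satisfies (6.1) with constant $K_1$. By (2.2), $\mathcal M(I,1)>C_0$. A sufficiently fine mollification keeps both properties, the second one by Fatou's lemma.

Theorem 6.1 gives a coefficient $c'$ with two optimal stems, of heights $h_1<1<h_2$. By (3.7), $c'\asymp1$. A dilation by a bounded factor changes $c'$ into $c$. By concavity of $\omega$, it replaces $K_1$ by at most $CK_1$. So (a) fails. If $\limsup\Omega=\infty$, then $K_1$ can be chosen arbitrarily small. ∎

Evaluating the first factor of $\Omega$ gives the table in Section 1.

**Example 6.3 (Hölder light).** For $\omega(t)=t^\gamma$ with $0<\gamma\le1$, property (a) holds exactly when $\gamma>\gamma_*$. For $\gamma<\gamma_*$, there are smooth profiles, arbitrarily close to 1 in the $C^\gamma$ norm, with two optimal stems.

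The same is true at $\gamma=\gamma_*$ if $\alpha\le2/3$. If $\alpha>2/3$, a small $C^{\gamma_*}$ norm of $1-I$ does ensure uniqueness, by Lemma 2.3(i). At $\alpha=2/3$, a modulus equal to $\sqrt t\,|\ln t|^{-k}$ near zero satisfies (a) exactly when $k>2$.

**Example 6.4 (a Cantor canopy).** Let $\mathcal C$ be the Cantor function, extended by 1 for $y\ge1$, and put $d_0=\ln2/\ln3$. Consider
$$I=1-\delta+\delta\,\mathcal C,\qquad0<\delta<1.$$
This profile is Hölder continuous with exponent $d_0$, and $\mathcal M(I,h)=0$ for $h\ge2$. At $h=1$ it satisfies $m(t)\ge\delta t^{d_0}/2$.

Suppose that $1-d_0<\beta\le d_0$, that is,
$$0.539\ldots<\alpha\le0.773\ldots$$
For small $\delta$, Lemma 2.3 gives $\mathcal M\le C\delta$ at all heights. The optimal stem is then unique for every $c$. For all other values of $\alpha$ one has $\mathcal M(I,1)=\infty$. In that case some $c$ admits two optimal stems, however small $\delta$ may be.

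## 7. Concluding remarks

Theorems 4.1 and 6.1 show that uniqueness for all values of $c$ is governed by the single number $\sup_h\mathcal M(I,h)$. A sufficiently rough layer of external foliage creates a height at which no optimal stem can end, even if the layer absorbs almost no light. As the cost coefficient varies, the optimal height must jump across it.

Two questions are left open. For $\alpha\ge2/3$, and for shade that is not weak, we have not matched the constants $\varepsilon_0$ and $C_0$. For positive density, Theorem 6.1 shows that existence or uniqueness of the equilibrium fails, but it does not decide which.
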